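\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\P{\mathfrak{P}}
\def\E{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Almost affine characteristics of quantum systems are affine up to the relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a real-valued function on the set of quantum states (or on a face of this set) whose deviations from concavity and convexity on mixtures of two states are at most $a$ and $b$ times the binary entropy. We prove that for any state $\rho$ there is an affine function $\ell$ such that $f(\sigma)-\ell(\sigma)$ lies between $-bD(\sigma\|\rho)$ and $aD(\sigma\|\rho)$, up to a dimension-free remainder which is sublinear in $D(\sigma\|\rho)$ and vanishes with it. The states need not commute. It follows that Jensen's equality for $f$ fails on a finite ensemble by at most the same multiples of the Holevo quantity, up to the same remainder. In finite dimensions $f$ differs from a multiple of a relative entropy distance (to a not necessarily convex set of positive operators) by at most a dimension-free constant. We also give applications to local lower bounds.
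\end{abstract}

\tableofcontents

\section{Introduction}

Continuity analysis of a characteristic $f$ of a quantum system often starts from the double inequality
\begin{equation}\label{LAA}
-a_f(p)\leq f(p\rho+(1-p)\sigma)-pf(\rho)-(1-p)f(\sigma)\leq b_f(p),
\end{equation}
in which $a_f$ and $b_f$ do not depend on the states and vanish as $p\to0$. Functions with this property are called \emph{locally almost affine} (LAA). Among them are
\begin{itemize}
\item the mean energy;
\item the von Neumann entropy, the conditional entropy and the (conditional) mutual information;
\item relative entropy distances to convex sets, such as the relative entropy of entanglement.
\end{itemize}
Inequality (\ref{LAA}) is the hypothesis of the Alicki--Fannes--Winter method \cite{AF,W} and of its later versions \cite{BCGP,Sh2,Sh3}. Shirokov \cite{Sh1} derived from it local lower bounds for an arbitrary nonnegative LAA function. These bounds apply to commuting states and, as noted in \cite[Remark 2]{Sh1}, they are coarse.

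This raises the question of how much (\ref{LAA}) really says about $f$. It does not force $f$ to be close to an affine function: the distance from the entropy to the affine functions grows as the logarithm of the dimension (cf.\ \cite{HU,Ribe}). But the deviation of the entropy from its tangent at a faithful state $\rho$ is known exactly:
$$
S(\sigma)-\Tr\sigma(-\ln\rho)=-D(\sigma\|\rho).
$$
We show that, up to a lower order term, no LAA function does worse. Put $a=a_f(\frac12)/\ln2$ and $b=b_f(\frac12)/\ln2$. Under the usual assumptions on $a_f$ and $b_f$, Theorem 1 states that for any real-valued LAA function on a face of the state space, and any state $\rho$ in this face, there is an affine function $\ell$ such that
\begin{equation}\label{intro}
-bD-R_f(D)\leq f(\sigma)-\ell(\sigma)\leq aD+R_f(D),\qquad D=D(\sigma\|\rho)<+\infty.
\end{equation}
The remainder $R_f$ depends only on $a_f$ and $b_f$. It vanishes as $D\to0$ and is $O(\sqrt D)$ as $D\to+\infty$. The system may be infinite-dimensional, the states need not commute, and no symmetry or monotonicity of $f$ is assumed. For explicit combinations of marginal entropies, inequalities of the form (\ref{intro}) follow from monotonicity of the relative entropy. The point of Theorem 1 is that (\ref{LAA}) alone is enough.

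Theorem 1 has the following consequences.
\begin{itemize}
\item The two-point inequality (\ref{LAA}) implies the analogous inequality for any finite ensemble, in which the \emph{Holevo quantity}, rather than the entropy of the weights, controls the error (Corollary 1).
\item In finite dimensions, every LAA function is a multiple of a relative entropy distance, up to an additive constant not depending on the dimension (Corollary 2).
\item For additive characteristics of finite-dimensional systems the remainder disappears (Corollary 3).
\item For a nonnegative lower semicontinuous LAA function finite at $\rho$, the local infimum over commuting states considered in \cite{Sh1} is the value of a linear program, up to a universal vanishing error (Propositions 1 and 2).
\end{itemize}

The closest earlier result known to us is commutative. Kalton \cite{K92} proved that a homogeneous functional on the positive cone of $L_1$ with bounded additivity defect is, under a mild continuity assumption, uniformly close to a multiple of the difference of two indicators of K\"othe spaces. These indicators are classical relative entropy distances. In the classical setting one can cut $\sigma$ into positive pieces according to the size of the likelihood ratio $\sigma/\rho$. For non-commuting states such a cut leaves cross terms, and our main step is to show that their total contribution is of lower order. We use Kalton's technique of quasi-linear maps and dyadic averaging \cite{K78}, random sampling as in quantum covering lemmas \cite{AW}, and the Nussbaum--Szko\l a representation of the relative entropy \cite{NS}.

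We note the limits of these results. The coefficients $a$ and $b$ in (\ref{intro}) are optimal. When $a_f$ and $b_f$ are multiples of the binary entropy, so is the order of $R_f$ at zero. For large $D$ we show only that the best remainder lies between the orders $\ln D$ and $\sqrt D$. The function $\ell$ is obtained from the Hahn--Banach theorem. Finally, for non-commuting states our local bounds concern relative entropy neighbourhoods, not trace norm ones.

\section{Preliminaries}

\subsection{Quantum systems}

Throughout, $\H$ is a separable Hilbert space and $\S(\H)$ is the set of density operators on $\H$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, $S$ for the von Neumann entropy and $h_2$ for the binary entropy. Logarithms are natural.

Let $\rho=\sum_k r_k|\varphi_k\rangle\langle\varphi_k|$ and $\sigma=\sum_l s_l|\psi_l\rangle\langle\psi_l|$ be spectral decompositions of two states with $r_k,s_l>0$. Assume that $\supp\sigma\subseteq\supp\rho$, and put
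\begin{equation}\label{NS}
P_{kl}=s_l|\langle\varphi_k|\psi_l\rangle|^2,\qquad \Delta_{kl}=s_l/r_k .
\end{equation}
Then $\{P_{kl}\}$ is a probability distribution, and the \emph{relative entropy} satisfies \cite{NS}
\begin{equation}\label{D-rep}
D(\sigma\|\rho)=\sum_{k,l}P_{kl}\ln\Delta_{kl},\qquad\textrm{while}\quad \sum_{k,l}P_{kl}\Delta_{kl}^{-1}\leq1 .
\end{equation}
If the support condition fails then $D(\sigma\|\rho)=+\infty$. Since $\Tr\sqrt\rho\sqrt\sigma=\sum P_{kl}\Delta_{kl}^{-1/2}$ and $x^{-1/2}\geq1-\frac12\ln x$, we have
\begin{equation}\label{Hell}
\|\sqrt\sigma-\sqrt\rho\|_2^2\leq D(\sigma\|\rho).
\end{equation}

The \emph{Holevo quantity} of an ensemble $\{p_i,\sigma_i\}$ with the average state $\bar\sigma=\sum_ip_i\sigma_i$ is $\chi=\sum_ip_iD(\sigma_i\|\bar\sigma)$. In finite dimensions $\chi=S(\bar\sigma)-\sum_ip_iS(\sigma_i)$.

The applications use the following standard facts \cite{OP}. The function $D(\cdot\|\rho)$ is convex and lower semicontinuous, and it satisfies the left inequality in (\ref{LAA}) with $a_f=h_2$. The relative entropy does not increase under channels. If $\sigma\leq\lambda\rho$ then $D(\sigma\|\rho)\leq\ln\lambda$. By Donald's identity, $\chi\leq\sum_ip_iD(\sigma_i\|\rho)$ for any state $\rho$.

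We will need the concave increasing functions
$$
g(x)=(x+1)\ln(x+1)-x\ln x,\qquad r(x)=\sqrt x+g(\sqrt x),\qquad g(0)=r(0)=0 .
$$
They satisfy $x\ln(1/x)\leq g(x)\leq1+x$ and $r(2x)\leq2r(x)$.

\subsection{Almost affine functions}

A convex set $\S_0\subseteq\S(\H)$ is a \emph{face} if it contains every state $\tau$ such that $\tau\leq\lambda\sigma$ for some $\sigma\in\S_0$ and $\lambda>0$. We denote by $\widetilde\S_0$ the cone generated by $\S_0$.

A function $f$ on $\S_0$ is called \emph{almost affine} if (\ref{LAA}) holds for all $\rho,\sigma\in\S_0$ and $p\in[0,1]$, where $a_f$ and $b_f$ are nonnegative continuous concave functions on $[0,1]$ invariant under $p\mapsto1-p$. It is an \emph{LAA function} if, in addition, $a_f(0)=b_f(0)=0$; these are the assumptions on $a_f$ and $b_f$ made in \cite{Sh1}. We always write
$$
a=\frac{a_f(1/2)}{\ln2},\qquad b=\frac{b_f(1/2)}{\ln2},\qquad c=a+b,\qquad
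G_f(\varepsilon)=(1+\varepsilon)(a_f+b_f)\!\left(\frac{\varepsilon}{1+\varepsilon}\right).
$$
The function $G_f$ is concave and nondecreasing on $[0,1]$. In the typical case $a_f=ah_2$ and $b_f=bh_2$, and then $G_f=cg$.

If $f:\S(\H)\to[0,+\infty]$ satisfies (\ref{LAA}), with the terms rearranged so that nothing infinite is subtracted, then $\{\rho\,|\,f(\rho)<+\infty\}$ is a face. So our setting covers the functions taking infinite values as well.

Put $\tilde f(u)=(\Tr u)f(u/\Tr u)$ for nonzero $u\in\widetilde\S_0$ and $\tilde f(0)=0$. By (\ref{LAA}),
\begin{equation}\label{hom}
-s\,a_f(p)\leq\tilde f(u+v)-\tilde f(u)-\tilde f(v)\leq s\,b_f(p),\qquad s=\Tr(u+v),\quad sp=\Tr u .
\end{equation}
The functions $a_f$ and $b_f$ attain their maxima at $1/2$. Hence, adding operators along a binary tree, we get for any $m$ which is a power of $2$
\begin{equation}\label{m-point}
-a\,s\ln m\leq\tilde f\Bigl(\sum_{k=1}^mu_k\Bigr)-\sum_{k=1}^m\tilde f(u_k)\leq b\,s\ln m,\qquad s=\sum_{k=1}^m\Tr u_k .
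\end{equation}

The letter $C$ denotes absolute constants, which may differ from line to line.

\section{Basic theorem}

\textbf{Theorem 1.} \emph{There is an absolute constant $C_0$ with the following property. Let $f$ be a real-valued almost affine function on a face $\S_0$ of $\,\S(\H)$, and let}
$$
R_f(x)=G_f(\min\{1,\sqrt x\})+C_0(a+b)\,r(x).
$$
\emph{Then for any $\rho\in\S_0$ there is an affine function $\ell$ on the set
$\,\S_\rho=\{\sigma\in\S_0\,|\,D(\sigma\|\rho)<+\infty\}$ such that $\ell(\rho)=f(\rho)$ and}
\begin{equation}\label{main}
-bD(\sigma\|\rho)-R_f(D(\sigma\|\rho))\leq f(\sigma)-\ell(\sigma)\leq aD(\sigma\|\rho)+R_f(D(\sigma\|\rho))
\end{equation}
\emph{for all $\sigma\in\S_\rho$. If $\rho$ has finite rank then $\ell(\sigma)=\Tr H\sigma$ for some Hermitian operator $H$ on $\supp\rho$.}\smallskip

\textbf{Remark 1.} The function $R_f$ is continuous, concave and nondecreasing, and
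\begin{equation}\label{R-est}
R_f(x)\leq Cc\,(1+\sqrt x).
\end{equation}
If $f$ is an LAA function then $R_f(0)=0$.\smallskip

\textbf{Remark 2.} Theorem 1 has a converse. Suppose that for each $\rho$ there is an affine function $\ell$ with $|f-\ell|\leq K(1+D(\cdot\|\rho))$ on $\S_\rho$. Take for $\rho$ a mixture of two states. Since the Holevo quantity of two states is at most $\ln2$, we obtain (\ref{LAA}) with $a_f=b_f=3K$. So the existence of such approximations characterizes almost affine functions.\smallskip

The proof is based on three lemmas, in which $f$, $\S_0$ and $\rho$ are fixed.

\subsection{Extension to differences of states}

Let $V=\widetilde\S_0-\widetilde\S_0$. The positive part of an operator in $V$ need not lie in $\widetilde\S_0$. For this reason we replace the trace norm by the norm
$$
N(x)=\inf\{\Tr(u+v)\,|\,x=u-v,\ u,v\in\widetilde\S_0\}\geq\|x\|_1 .
$$

\textbf{Lemma 1.} \emph{There is a function $\Phi:V\to\mathbb{R}$ such that $\Phi(tx)=t\Phi(x)$ for all real $t$ and}
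\begin{align}
|\Phi(u-v)-\tilde f(u)+\tilde f(v)|&\leq2c\,\Tr(u+v),&& u,v\in\widetilde\S_0,\label{Q1}\\
|\Phi(x+y)-\Phi(x)-\Phi(y)|&\leq6c\,(N(x)+N(y)),&& x,y\in V,\label{Q2}\\
\Bigl|\Phi\Bigl(\sum_{k=1}^nx_k\Bigr)-\sum_{k=1}^n\Phi(x_k)\Bigr|&\leq6c\sum_{k=1}^nk\,N(x_k),&& x_k\in V.\label{Q3}
\end{align}

\emph{Proof.} On each line through the origin in $V$ pick a nonzero point $x$ and a decomposition $x=u_x-v_x$ with $u_x,v_x\in\widetilde\S_0$ and $\Tr(u_x+v_x)\leq2N(x)$. Extend this choice to the whole line by scaling, interchanging the two operators for negative multiples. Put $\Phi(x)=\tilde f(u_x)-\tilde f(v_x)$.

If $x=u-v$ then $u+v_x=v+u_x$, and the trace $s$ of this operator is at most $\frac32\Tr(u+v)$. By (\ref{hom}), the numbers $\tilde f(u)+\tilde f(v_x)$ and $\tilde f(v)+\tilde f(u_x)$ lie in the same interval of length $cs\ln2$. This proves (\ref{Q1}).

Apply (\ref{Q1}) to $u=u_x+u_y$ and $v=v_x+v_y$, and then apply (\ref{hom}) to each of these sums. The total error is at most $3c\,\Tr(u+v)$, which gives (\ref{Q2}). Inequality (\ref{Q3}) follows from (\ref{Q2}) by splitting off $x_1,x_2,\ldots$ in turn. $\Box$\smallskip

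Let $\mathcal{M}$ be the set of Hilbert--Schmidt operators $w$ with $w^*w\in\widetilde\S_0$. It is a linear space, because $\S_0$ is a face and $(v+w)^*(v+w)\leq2v^*v+2w^*w$. For nonzero $v,w\in\mathcal{M}$ and $\theta^2=\|w\|_2/\|v\|_2$ we have
\begin{equation}\label{polar}
v^*w+w^*v=u_+-u_-,\qquad u_\pm=\tfrac12(\theta v\pm\theta^{-1}w)^*(\theta v\pm\theta^{-1}w)\in\widetilde\S_0,
\end{equation}
and $\Tr(u_++u_-)=2\|v\|_2\|w\|_2$. In particular,
\begin{equation}\label{N-cross}
N(\sqrt\rho\,w+w^*\!\sqrt\rho)\leq2\|w\|_2,\qquad w\in\mathcal{M}.
\end{equation}

Let $\sigma\in\S_\rho$ and $\varepsilon=\min\{1,\sqrt{D(\sigma\|\rho)}\}$. Then $\sigma-\rho=u_+-u_-$ for some $u_\pm\in\widetilde\S_0$ with $\Tr u_+=\Tr u_-\leq\varepsilon$. Indeed, if $\varepsilon=1$ we take $u_+=\sigma$ and $u_-=\rho$. If $0<\varepsilon<1$ we use (\ref{Hell}) and (\ref{polar}) with $v=(\sqrt\sigma+\sqrt\rho)/2$ and $w=\sqrt\sigma-\sqrt\rho$. As in \cite{AF,W}, apply (\ref{hom}) to both sides of the equality $\sigma+u_-=\rho+u_+$. Together with (\ref{Q1}) this gives
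\begin{equation}\label{AFW}
N(\sigma-\rho)\leq2\varepsilon,\qquad |f(\sigma)-f(\rho)-\Phi(\sigma-\rho)|\leq G_f(\varepsilon)+4c\varepsilon .
\end{equation}

\subsection{Cutting a state at a given likelihood ratio}

The next lemma replaces the classical splitting of $\sigma$ into the parts where $\sigma>\lambda\rho$ and $\sigma\leq\lambda\rho$. The first part remains positive. The second is not positive in general, but it has a factor $\sqrt\rho$ on one side.\smallskip

\textbf{Lemma 2.} \emph{For any $\sigma\in\S_\rho$ and $\lambda>0$ there are $y(\lambda)\in\widetilde\S_0$ and $w(\lambda)\in\mathcal{M}$ such that}
$$
\sigma=y(\lambda)+\sqrt\rho\,w(\lambda)+w(\lambda)^*\!\sqrt\rho,\qquad\|w(\lambda)\|_2\leq\sqrt\lambda/2 .
$$
\emph{The function $\lambda\mapsto\Tr y(\lambda)$ is nonincreasing, does not exceed $1$, and satisfies}
\begin{equation}\label{tail}
\int_\Lambda^{+\infty}\Tr y(\lambda)\,\frac{d\lambda}{\lambda}\leq D(\sigma\|\rho)+\frac1\Lambda\qquad\forall\Lambda>0 .
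\end{equation}

\emph{Proof.} Define an operator $X$ by the weak integral
$$
X=\lambda\int_0^{+\infty}\sqrt\rho\,e^{-t\lambda\rho}\sqrt\sigma\,e^{-t\sigma}\,dt .
$$
For a unit vector $\xi$ we have $\int_0^{+\infty}\|\sqrt\rho\,e^{-t\lambda\rho}\xi\|^2dt\leq1/(2\lambda)$ and $\int_0^{+\infty}\|\sqrt\sigma\,e^{-t\sigma}\xi\|^2dt\leq1/2$. Hence $\|X\|\leq\sqrt\lambda/2$ by the Cauchy--Schwarz inequality.

The operator $B=\sqrt\sigma-\sqrt\rho\,X$ vanishes on $(\supp\sigma)^\perp$, and its range lies in $\supp\rho$. In the notation (\ref{NS}),
$$
\langle\varphi_k|B|\psi_l\rangle=\Bigl(1-\frac{\lambda r_k}{\lambda r_k+s_l}\Bigr)\sqrt{s_l}\,\langle\varphi_k|\psi_l\rangle
=\frac{\Delta_{kl}}{\lambda+\Delta_{kl}}\sqrt{s_l}\,\langle\varphi_k|\psi_l\rangle .
$$
Put $y=BB^*$, $Y=(\sqrt\sigma+B)/2$ and $w=XY^*$. Then
$$
\sigma-y=(\sqrt\sigma-B)Y^*+Y(\sqrt\sigma-B)^*=\sqrt\rho\,w+w^*\!\sqrt\rho
$$
and
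\begin{equation}\label{Tr-y}
\Tr y=\sum_{k,l}P_{kl}\Bigl(\frac{\Delta_{kl}}{\lambda+\Delta_{kl}}\Bigr)^2\leq1 .
\end{equation}
It follows that $\|Y\|_2\leq1$ and $\|w\|_2\leq\sqrt\lambda/2$. We have $y\leq2\sigma+\frac\lambda2\rho$ and $w^*w\leq\frac\lambda8(\sigma+y)$. Since $\S_0$ is a face, this shows that $y\in\widetilde\S_0$ and $w\in\mathcal{M}$.

Monotonicity of $\Tr y$ is clear from (\ref{Tr-y}). To prove (\ref{tail}), drop the square in (\ref{Tr-y}) and note that
$$
\int_\Lambda^{+\infty}\frac{\Delta}{\lambda+\Delta}\,\frac{d\lambda}\lambda=\ln\Delta+\ln\Bigl(\frac1\Delta+\frac1\Lambda\Bigr)\leq\ln\Delta+\frac1\Delta-1+\frac1\Lambda .
$$
It remains to average over $\{P_{kl}\}$ and to use (\ref{D-rep}). $\Box$

\subsection{Sampling from an ensemble}

\textbf{Lemma 3.} \emph{Let $\{p_i,\sigma_i\}$ be a finite ensemble of states in $\S_\rho$ with the average state $\bar\sigma$, and let $d=\sum_ip_iD(\sigma_i\|\rho)$. Then}
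\begin{equation}\label{samp}
-ad-Cc\,r(d)\leq\Phi(\bar\sigma-\rho)-\sum_ip_i\Phi(\sigma_i-\rho)\leq bd+Cc\,r(d).
\end{equation}

\emph{Proof.} The case $d=0$ is trivial, so let $d>0$. Let $I_1,I_2,\ldots$ be independent indices with the distribution $\{p_i\}$. For any family $\{x_i\}$ of operators write
$$
x^{(n)}=\frac1n\sum_{k=1}^nx_{I_k},\qquad\bar x=\sum_ip_ix_i .
$$
If all the $x_i$ lie in $V$ then
\begin{equation}\label{lim}
\lim_{n\to+\infty}\E\,\Phi(x^{(n)}-\bar x)=0,
\end{equation}
\begin{equation}\label{double}
|\E\,\Phi(x^{(2n)}-\bar x)-\E\,\Phi(x^{(n)}-\bar x)|\leq6c\,\E\,N(x^{(n)}-\bar x).
\end{equation}
Indeed, $x^{(n)}-\bar x=\sum_i(\hat p_i-p_i)x_i$, where the $\hat p_i$ are the empirical frequencies. By (\ref{Q3}), $|\Phi(x^{(n)}-\bar x)|\leq K\sum_i|\hat p_i-p_i|$ with $K$ not depending on $n$. This gives (\ref{lim}). Inequality (\ref{double}) follows from (\ref{Q2}), since $x^{(2n)}-\bar x$ is the mean of two copies of $x^{(n)}-\bar x$.

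Put $A_n=\E\,\Phi(\sigma^{(n)}-\bar\sigma)$. By (\ref{AFW}) we have $\sum_ip_iN(\sigma_i-\rho)\leq2\sqrt d$. Hence
\begin{equation}\label{crude}
N(\bar\sigma-\rho)\leq2\sqrt d,\qquad\E\,N(\sigma^{(n)}-\bar\sigma)\leq4\sqrt d\quad\forall n .
\end{equation}
By (\ref{Q2}) and (\ref{crude}), the middle term of (\ref{samp}) differs from $-A_1$ by at most $36c\sqrt d$. So it suffices to prove the bounds (\ref{samp}) for $-A_1$.\smallskip

\emph{Step 1: one increase of the sample size.} Fix $\lambda>0$. By Lemma 2 we can write $\sigma_i=y_i+z_i$, where $z_i=\sqrt\rho\,w_i+w_i^*\sqrt\rho$. The function $t(\lambda)=\sum_ip_i\Tr y_i$ is nonincreasing and at most $1$, and
\begin{equation}\label{t-int}
\int_\Lambda^{+\infty}t(\lambda)\,\frac{d\lambda}\lambda\leq d+\frac1\Lambda .
\end{equation}
By (\ref{N-cross}) and additivity of the variance in a Hilbert space,
$$
\E\,N(z^{(n)}-\bar z)\leq2\,\E\|w^{(n)}-\bar w\|_2\leq\sqrt{\lambda/n}.
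$$
Summing (\ref{double}) over the sample sizes $n,2n,4n,\ldots$ and using (\ref{lim}), we obtain
$$
|\E\,\Phi(z^{(n)}-\bar z)|\leq21c\sqrt{\lambda/n}.
$$
We also have $\E\,N(y^{(n)}-\bar y)\leq\E\,\Tr(y^{(n)}+\bar y)=2t(\lambda)$. So (\ref{Q1}) and (\ref{Q2}) give
\begin{equation}\label{An}
|A_n-\E\tilde f(y^{(n)})+\tilde f(\bar y)|\leq16c\,t(\lambda)+27c\sqrt{\lambda/n}\qquad\forall n .
\end{equation}

Let $m$ be a power of $2$. The positive operator $y^{(mn)}$ is the mean of $m$ copies of $y^{(n)}$, and its expected trace is $t(\lambda)$. By (\ref{m-point}), the difference $\E\tilde f(y^{(mn)})-\E\tilde f(y^{(n)})$ lies between $-a\,t(\lambda)\ln m$ and $b\,t(\lambda)\ln m$. Using (\ref{An}) for $n$ and for $mn$ with the same $\lambda$, we get
\begin{equation}\label{step}
-a\,t(\lambda)\ln m-\delta\leq A_{mn}-A_n\leq b\,t(\lambda)\ln m+\delta,\qquad\delta=54c\Bigl(t(\lambda)+\sqrt{\lambda/n}\Bigr).
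\end{equation}
The numbers $A_n$ do not depend on $\lambda$. So we may choose a different $\lambda$ for each $n$.\smallskip

\emph{Step 2: the case $d\geq1$.} Let $q$ be a power of $2$ such that $\sqrt d\leq\ln q\leq2\sqrt d$. Apply (\ref{step}) with
$$
m=2q,\qquad n=m^j,\qquad\lambda=q^j,\qquad j=0,1,2,\ldots
$$
Then $\sum_j\sqrt{\lambda/n}=\sum_j2^{-j/2}<4$. By (\ref{t-int}),
$$
T\doteq\sum_{j\geq0}t(q^j)\leq1+\frac{d+1}{\ln q}\leq3\sqrt d,\qquad
T\ln m\leq\ln q+d+1+T\ln2\leq d+6\sqrt d .
$$
By (\ref{lim}), the increments $A_{m^{j+1}}-A_{m^j}$ sum to $-A_1$. Therefore
$$
-ad-Cc\sqrt d\leq-A_1\leq bd+Cc\sqrt d .
$$

\emph{Step 3: the case $d<1$.} Let $J=\lceil\log_2(1/d)\rceil$. By (\ref{double}) and (\ref{crude}) we have $|A_{4^J}-A_1|\leq48cJ\sqrt d$. For $j\geq J$ apply (\ref{step}) with $m=4$, $n=4^j$ and $\lambda=2^j$. Since
$$
\sum_{j\geq J}t(2^j)\leq\frac{d+2^{1-J}}{\ln2}\leq5d,\qquad\sum_{j\geq J}2^{-j/2}\leq4\sqrt d,
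$$
we get $|A_{4^J}|\leq Cc\sqrt d$. Thus $|A_1|\leq Cc\sqrt d\,(1+\ln(1/d))\leq Cc\,r(d)$. $\Box$

\subsection{Proof of Theorem 1}

For $\sigma\in\S_\rho$ and $D=D(\sigma\|\rho)$ put
$$
U(\sigma)=f(\sigma)-f(\rho)+bD+R_f(D),\qquad L(\sigma)=f(\sigma)-f(\rho)-aD-R_f(D).
$$
We claim that, if $C_0$ is large enough, then
\begin{equation}\label{sandwich}
\sum_it_iL(\sigma_i)\leq\Phi\Bigl(\sum_it_i(\sigma_i-\rho)\Bigr)\leq\sum_it_iU(\sigma_i)
\end{equation}
for any finite collection of states $\sigma_i\in\S_\rho$ and numbers $t_i>0$.

Let $D_i=D(\sigma_i\|\rho)$. Terms with $D_i=0$ can be omitted, since $L(\rho)\leq0\leq U(\rho)$. For $k\in\mathbb{Z}$ let $\mathcal{I}_k$ be the set of all $i$ with $2^k\leq D_i<2^{k+1}$, and let $x_k=\sum_{i\in\mathcal{I}_k}t_i(\sigma_i-\rho)$. A weighted mean $d$ of the numbers $D_i$, $i\in\mathcal{I}_k$, satisfies $r(d)\leq2r(D_i)$ for each such $i$. So Lemma 3 and homogeneity of $\Phi$ give
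$$
-\sum_{i\in\mathcal{I}_k}t_i\,(aD_i+Cc\,r(D_i))\leq\Phi(x_k)-\sum_{i\in\mathcal{I}_k}t_i\Phi(\sigma_i-\rho)\leq\sum_{i\in\mathcal{I}_k}t_i\,(bD_i+Cc\,r(D_i)).
$$
Now apply (\ref{Q3}) to the operators $x_k$ taken in the order $k=0,1,-1,2,-2,\ldots$ For $i\in\mathcal{I}_k$ the position of $x_k$ in this order is at most $2|k|+1\leq3+2|\log_2D_i|$. Using the first inequality in (\ref{AFW}), we obtain
$$
\Bigl|\Phi\Bigl(\sum_kx_k\Bigr)-\sum_k\Phi(x_k)\Bigr|\leq Cc\sum_it_i(1+|\ln D_i|)\min\{1,\sqrt{D_i}\}\leq Cc\sum_it_i\,r(D_i).
$$
By the second inequality in (\ref{AFW}), replacing $\Phi(\sigma_i-\rho)$ with $f(\sigma_i)-f(\rho)$ costs at most $G_f(\min\{1,\sqrt{D_i}\})+4c\,r(D_i)$. This proves (\ref{sandwich}).

Let $W$ be the real linear span of $\S_\rho-\rho$. For $x\in W$ put
$$
\pi(x)=\inf\Bigl\{\sum_it_iU(\sigma_i)-\sum_jt'_jL(\sigma'_j)\,\Bigm|\,x=\sum_it_i(\sigma_i-\rho)-\sum_jt'_j(\sigma'_j-\rho)\Bigr\},
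$$
where the sums are finite (possibly empty), $t_i,t'_j>0$ and $\sigma_i,\sigma'_j\in\S_\rho$. Clearly $\pi<+\infty$, and (\ref{sandwich}) shows that $\pi(0)=0$. Joining representations of $x$ with a fixed representation of $-x$, we conclude that $\pi(x)>-\infty$. Thus $\pi$ is a real-valued sublinear functional on $W$.

By the Hahn--Banach theorem there is a linear functional $\ell_0\leq\pi$ on $W$. Evaluating it at $\pm(\sigma-\rho)$ gives
$$
L(\sigma)\leq\ell_0(\sigma-\rho)\leq U(\sigma)\qquad\forall\sigma\in\S_\rho .
$$
This is (\ref{main}) for $\ell(\sigma)=f(\rho)+\ell_0(\sigma-\rho)$. If $\rho$ has finite rank then $\S_\rho=\S(\supp\rho)$, and every affine function on this set has the form $\Tr H\sigma$. $\Box$

\section{Characteristics of quantum systems}

\subsection{The Holevo quantity controls mixing}

If $a_f=ah_2$ and $b_f=bh_2$, then iteration of (\ref{LAA}) estimates the failure of Jensen's equality by the Shannon entropy of the weights. This entropy may be arbitrarily larger than the Holevo quantity, and it gives no bound for continuous ensembles.\smallskip

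\textbf{Corollary 1.} A) \emph{Let $f$ be a real-valued almost affine function on a face $\S_0$. Let $\{p_i,\sigma_i\}$ be a finite ensemble in $\S_0$ with the average state $\bar\sigma$ and the Holevo quantity $\chi$. Then}
\begin{equation}\label{Hol}
-a\chi-R_f(\chi)\leq f(\bar\sigma)-\sum_ip_if(\sigma_i)\leq b\chi+R_f(\chi).
\end{equation}

\noindent B) \emph{Let $f:\S(\H)\to[0,+\infty]$ be almost affine and lower semicontinuous. Let $\mu$ be a Borel probability measure on $\S(\H)$ with the barycenter $\bar\sigma$ such that $\chi=\int D(\sigma\|\bar\sigma)\mu(d\sigma)<+\infty$. Then $f(\bar\sigma)$ is finite if and only if $\int f\,d\mu$ is finite. In this case (\ref{Hol}) holds with $\int f\,d\mu$ in place of the sum.}\smallskip

\emph{Proof.} A) Apply Theorem 1 with $\rho=\bar\sigma$ and average (\ref{main}) over the ensemble. It remains to use the equality $\sum_ip_i\ell(\sigma_i)=f(\bar\sigma)$ and concavity of $R_f$.

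B) Suppose that $\int f\,d\mu<+\infty$, and let $\sigma_1,\sigma_2,\ldots$ be independent samples from $\mu$. The uniform ensemble on $\sigma_1,\ldots,\sigma_n$ has Holevo quantity at most $d_n=\frac1n\sum_{k\leq n}D(\sigma_k\|\bar\sigma)$. By part A,
$$
f\Bigl(\frac1n\sum_{k\leq n}\sigma_k\Bigr)\leq\frac1n\sum_{k\leq n}f(\sigma_k)+bd_n+R_f(d_n).
$$
The strong law of large numbers (in $\mathbb{R}$ and in the trace class) and lower semicontinuity of $f$ give $f(\bar\sigma)\leq\int f\,d\mu+b\chi+R_f(\chi)$.

Suppose now that $f(\bar\sigma)<+\infty$. Take a refining sequence of finite partitions of $\S(\H)$ generating the Borel $\sigma$-algebra. Let $\tau_n(\sigma)$ be the normalized barycenter of the cell of the $n$-th partition containing $\sigma$. The law of $\tau_n$ is a finite ensemble with the average state $\bar\sigma$. It lies in the face $\{f<+\infty\}$, and its Holevo quantity is at most $\chi$ by Jensen's inequality. So part A gives
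$$
\int f(\tau_n(\sigma))\,\mu(d\sigma)\leq f(\bar\sigma)+a\chi+R_f(\chi).
$$
By martingale convergence $\tau_n(\sigma)\to\sigma$ almost everywhere. Lower semicontinuity of $f$ and Fatou's lemma complete the proof. $\Box$\smallskip

The next three examples show how accurate (\ref{Hol}), and hence (\ref{main}), is.\smallskip

\textbf{Example 1.} For $f=S$ in finite dimensions we have $a=0$ and $b=1$, and the middle term of (\ref{Hol}) equals $\chi$. So the coefficient $b$ cannot be decreased. The function $-S$ shows the same for $a$.\smallskip

\textbf{Example 2.} For a qubit state put $f(\rho)=h_2(|\langle0|\rho|0\rangle-\frac12|)$. If $p\leq\frac12$ then
$$
|f(p\rho+(1-p)\sigma)-f(\sigma)|\leq h_2(p),\qquad p\,|f(\rho)-f(\sigma)|\leq p\ln2\leq\tfrac12h_2(p).
$$
Hence (\ref{LAA}) holds with $a_f=b_f=\frac32h_2$. Consider the two equiprobable states $\mathrm{diag}(\frac12\pm x,\frac12\mp x)$. Here $\chi\sim2x^2$ as $x\to0$, while the middle term of (\ref{Hol}) is $-h_2(x)$. So the order $\sqrt\chi\,\ln(1/\chi)$ of the remainder at zero is optimal.\smallskip

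\textbf{Example 3.} Let $\dim\H=n$ and $f(\rho)=\sum_k\lambda_k^\rho\ln k$, where $\lambda_1^\rho\geq\lambda_2^\rho\geq\ldots$ are the eigenvalues of $\rho$. Up to rounding, this is the mean length of an optimal one-to-one code (cf.\ \cite{AO}). We have
$$
f(\rho)=\int_1^{+\infty}\!T_t(\rho)\,\frac{dt}t,\qquad T_t(\rho)=\min_{\mathrm{rank}\,Q\leq t}\Tr(I-Q)\rho,
$$
where the minimum is over projectors. So $f$ is concave. Taking the join of two optimal projectors gives
$$
T_t(p\rho+(1-p)\sigma)\leq p\,T_{pt}(\rho)+(1-p)\,T_{(1-p)t}(\sigma).
$$
Since $T_t=1$ for $t<1$, integration yields (\ref{LAA}) with $a_f=0$ and $b_f=h_2$.

Let $\sigma$ be the diagonal state with the entries $1/(kZ)$, where $Z=\sum_{k\leq n}1/k$. Then $S(\sigma)=f(\sigma)+\ln Z$. The uniform ensemble of cyclic shifts of $\sigma$ has the average state $I/n$, and $\chi=\ln n-S(\sigma)\sim\frac12\ln n$. Since $f(I/n)\geq\ln n-1$ and $Z\geq\ln n\geq\chi$, the middle term of (\ref{Hol}) is at least
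$$
\chi+\ln\chi-1 .
$$
So the remainder cannot be bounded. We do not know its optimal order for large $\chi$.\smallskip

The last example concerns locking of entanglement \cite{HHHO}.\smallskip

\textbf{Example 4.} Let $E$ be a convex entanglement measure on finite-dimensional systems such that
$E(\sum_ip_i|i\rangle\langle i|_X\otimes\rho^i_{AB})=\sum_ip_iE(\rho^i_{AB})$ for a local classical register $X$. Suppose that discarding one classical bit never decreases $E$ by more than $\delta$. Then (\ref{LAA}) holds with $a_f\equiv\delta$ and $b_f\equiv0$. By Corollary 1, discarding a classical register $X$ of any size decreases $E$ by at most
$$
\frac{\delta}{\ln2}\,I(X\!:\!AB)+C\delta\Bigl(1+\sqrt{I(X\!:\!AB)}\Bigr),
$$
where $I(X\!:\!AB)$ is the quantum mutual information.

\subsection{Representation as a relative entropy distance}

Relative entropy distances are basic examples of LAA functions \cite{W}. If we do not require the reference set to be convex, then there are no other examples, up to scaling and a bounded term. For a positive definite operator $\omega$ of any trace we write $D(\sigma\|\omega)=\Tr\sigma(\ln\sigma-\ln\omega)$.\smallskip

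\textbf{Corollary 2.} \emph{Let $\dim\H<+\infty$, let $f$ be a real-valued almost affine function on $\S(\H)$, and let $\kappa>a$. Then there is a set $\mathfrak{A}$ of positive definite operators on $\H$ such that}
$$
0\leq\kappa\inf_{\omega\in\mathfrak{A}}D(\sigma\|\omega)-f(\sigma)\leq Cc\Bigl(1+\frac c{\kappa-a}\Bigr)\qquad\forall\sigma\in\S(\H).
$$
\emph{If $f$ is nonnegative then $\Tr\omega\leq1$ for all $\omega\in\mathfrak{A}$.}\smallskip

\textbf{Remark 3.} The bound does not depend on $\dim\H$. It shows that $f+\kappa S$ is within this distance of a concave function. Applying it to $-f$, we see that for $\kappa>b$ the function $f-\kappa S$ is within a dimension-free distance of a convex function.\smallskip

\emph{Proof.} By (\ref{R-est}) we have $R_f(x)\leq(\kappa-a)x+K$ for all $x\geq0$, where $K=Cc\,(1+c/(\kappa-a))$. For each faithful state $\rho$ let $H_\rho$ be the operator given by Theorem 1, and put
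$$
\omega_\rho=\exp\bigl(\ln\rho-(H_\rho+KI)/\kappa\bigr).
$$
Let $\mathfrak{A}$ be the set of these operators. The right inequality in (\ref{main}) gives
$$
\kappa D(\sigma\|\omega_\rho)=\kappa D(\sigma\|\rho)+\Tr H_\rho\sigma+K\geq f(\sigma).
$$
By the left inequality in (\ref{main}), the same quantity is at most
$$
f(\sigma)+(\kappa+b)D(\sigma\|\rho)+R_f(D(\sigma\|\rho))+K .
$$
Take $\rho=(1-t)\sigma+tI/\dim\H$ and let $t\to0$. Then the last expression tends to $f(\sigma)+R_f(0)+K\leq f(\sigma)+2K$.

The last claim follows from the equality $D(\sigma\|\omega)=-\ln\Tr\omega$ for $\sigma=\omega/\Tr\omega$. $\Box$

\subsection{Additive characteristics}

Since the remainder is sublinear and dimension-free, it can be removed by passing to tensor powers.\smallskip

\textbf{Corollary 3.} \emph{Let $\dim\H<+\infty$. For each $n$ let $f_n$ be a real-valued almost affine function on $\S(\H^{\otimes n})$, with $a_f$ and $b_f$ not depending on $n$. Put $f=f_1$ and assume that}
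$$
f_n(\sigma_1\otimes\cdots\otimes\sigma_n)=f(\sigma_1)+\cdots+f(\sigma_n)\qquad\forall\sigma_1,\ldots,\sigma_n\in\S(\H).
$$
\emph{Then $f+aS$ is concave and $f-bS$ is convex. The function $f$ is differentiable at every faithful state $\rho$, and its tangent $\ell$ at $\rho$ satisfies}
$$
-bD(\sigma\|\rho)\leq f(\sigma)-\ell(\sigma)\leq aD(\sigma\|\rho)\qquad\forall\sigma\in\S(\H).
$$

\emph{Proof.} Apply (\ref{Hol}) to $f_n$ and the $n$-th tensor power of an ensemble, and divide by $n$. Since $R_f(n\chi)/n\to0$, we obtain (\ref{Hol}) without the remainder. This is the first claim.

Take supporting hyperplanes of $f+aS$ and $f-bS$ at $\rho$. They give affine functions $\ell_1$ and $\ell_2$, both equal to $f(\rho)$ at $\rho$, such that
$$
\ell_2(\sigma)-bD(\sigma\|\rho)\leq f(\sigma)\leq\ell_1(\sigma)+aD(\sigma\|\rho).
$$
Near $\rho$ we have $D(\sigma\|\rho)=O(\|\sigma-\rho\|_1^2)$. Hence $\ell_1=\ell_2$, and this function is tangent to $f$ at $\rho$. $\Box$\smallskip

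\textbf{Remark 4.} For $f(\rho_{AB})=S(\rho_B)$ the hypotheses hold with $a=0$ and $b=1$ by elementary properties of the entropy. The conclusion is concavity of the conditional entropy, which is equivalent to strong subadditivity. Neither strong subadditivity nor monotonicity of the relative entropy is used in the proof of Corollary 3.\smallskip

Corollary 3 also applies to functions for which no formula is known.\smallskip

\textbf{Example 5.} Vrana \cite{V} characterized the asymptotic conversion rates between $k$-partite pure states, under LOCC with sublinear quantum communication, by a class of entanglement measures $E$. These measures are normalized on the GHZ state, fully additive, monotone on average under LOCC and asymptotically continuous. By \cite[Theorem 4.2]{V}, each of them satisfies
$$
E(\sqrt p\,\varphi\oplus\sqrt{1-p}\,\psi)=pE(\varphi)+(1-p)E(\psi)+h_2(p),
$$
where $\oplus$ denotes a superposition marked by orthogonal flags at every party.

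For a state $\rho$ of the parties $2,\ldots,k$ let $f(\rho)$ be the value of $E$ at a purification of $\rho$ held by party $1$. A superposition flagged only at party $1$ purifies the corresponding mixture. Measuring this flag shows that $f$ is concave. The same superposition is obtained from the fully flagged one by LOCC: the other parties measure their flags in the Fourier basis, and party $1$ corrects the sign. So (\ref{LAA}) holds with $a_f=0$ and $b_f=h_2$. By Corollary 3, for every such measure the function $S-f$ is concave and $f$ is differentiable at all faithful states.

\subsection{Local lower bounds}

For relative entropy neighbourhoods, Theorem 1 reduces local bounds on $f$ to the affine case. If $\rho$ has finite rank and $\mathfrak{B}_\varepsilon=\{\sigma\,|\,D(\sigma\|\rho)\leq\varepsilon\}$ then
$$
-b\varepsilon-R_f(\varepsilon)\leq\inf_{\sigma\in\mathfrak{B}_\varepsilon}f(\sigma)-\min_{\sigma\in\mathfrak{B}_\varepsilon}\Tr H\sigma\leq a\varepsilon+R_f(\varepsilon),
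$$
with the same $H$ for all $\varepsilon$ and with no commutativity assumption.

For trace norm neighbourhoods we consider the quantity estimated by the basic lemma of \cite{Sh1}:
$$
L^{\rm com}_f(\rho\,|\,\varepsilon)=\inf\bigl\{f(\sigma)\,\big|\,\sigma\in\S(\H),\ [\rho,\sigma]=0,\ \tfrac12\|\rho-\sigma\|_1\leq\varepsilon\bigr\}.
$$
The next proposition estimates it from both sides, with an error depending only on $\varepsilon$, $a_f$ and $b_f$.\smallskip

\textbf{Proposition 1.} \emph{Let $f:\S(\H)\to[0,+\infty]$ be a lower semicontinuous LAA function and let $f(\rho)<+\infty$. Then there are a spectral decomposition $\rho=\sum_kr_k|\varphi_k\rangle\langle\varphi_k|$ with $r_k>0$ and real numbers $E_k$ with the following properties.}\smallskip

\noindent A) \emph{If $[\rho,\sigma]=0$ and $D=D(\sigma\|\rho)<+\infty$ then the sum $E(\sigma)=\sum_kE_k\langle\varphi_k|\sigma|\varphi_k\rangle$ is well defined in $(-\infty,+\infty]$, and}
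\begin{equation}\label{com}
E(\sigma)-bD-R_f(D)\leq f(\sigma)\leq E(\sigma)+aD+R_f(D).
\end{equation}
\emph{In particular, the series $\sum_kr_kE_k$ converges absolutely to $f(\rho)$.}\smallskip

\noindent B) \emph{For $\varepsilon\in(0,1)$ put}
$$
M(\varepsilon)=\inf\Bigl\{\sum_ku_kE_k\,\Bigm|\,0\leq u_k\leq r_k,\ \sum_ku_k=1-\varepsilon\Bigr\}+\varepsilon\inf_{[\rho,\omega]=0}f(\omega).
$$
\emph{Then}
\begin{equation}\label{LB}
-a_f(\varepsilon)-b\varepsilon-R_f(\varepsilon)\leq L^{\rm com}_f(\rho\,|\,\varepsilon)-M(\varepsilon)\leq b_f(\varepsilon)+a\varepsilon+R_f(\varepsilon).
\end{equation}

\textbf{Remark 5.} The first infimum in $M(\varepsilon)$ is obtained by removing from $\{r_k\}$ the weight $\varepsilon$ carrying the largest values of $E_k$. If $a_f$ and $b_f$ are multiples of $h_2$, then the error in (\ref{LB}) is $O(\sqrt\varepsilon\ln(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $\rho$. So (\ref{LB}) determines the rate of convergence of $L^{\rm com}_f(\rho\,|\,\varepsilon)$ to $f(\rho)$ whenever this rate is slower than the error.\smallskip

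\emph{Proof.} Let $\ell$ be given by Theorem 1 for the face $\{f<+\infty\}$. The eigenspaces of $\rho$ corresponding to its positive eigenvalues are finite-dimensional. On the states supported by one such eigenspace, $\ell$ is given by a Hermitian operator. Let $\varphi_k$ and $E_k$ be the eigenvectors and eigenvalues of all these operators.

A) Put $q_k=\langle\varphi_k|\sigma|\varphi_k\rangle$. Let $F$ be a finite set of indices with $E_k<0$ and $\theta=\sum_{k\in F}q_k>0$, and let $\tau=\theta^{-1}\sum_{k\in F}q_k|\varphi_k\rangle\langle\varphi_k|$. Monotonicity under dephasing and almost concavity of the relative entropy give $\theta D(\tau\|\rho)\leq D+\ln2$. Since $f(\tau)\geq0$ and $\theta R_f(x)\leq R_f(\theta x)$, it follows from (\ref{main}) that
$$
\sum_{k\in F}q_kE_k=\theta\ell(\tau)\geq-a(D+\ln2)-R_f(D+\ln2).
$$
So the negative terms of $E(\sigma)$ are summable.

Let $Q_n$ be the spectral projector of $\rho$ corresponding to $[1/n,1]$, and let $\sigma_n=Q_n\sigma/\Tr Q_n\sigma$ for large $n$. We have $\ell(\sigma_n)=E(\sigma_n)\to E(\sigma)$. Also $\sigma$ is a mixture in which $\sigma_n$ has a weight $1-\theta_n$ tending to $1$. Hence $f(\sigma)\geq(1-\theta_n)f(\sigma_n)-a_f(\theta_n)$. Together with lower semicontinuity this shows that $f(\sigma_n)\to f(\sigma)\leq+\infty$. The same argument gives $D(\sigma_n\|\rho)\to D$. Passing to the limit in (\ref{main}) we obtain (\ref{com}). The last claim of A is the case $\sigma=\rho$.

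B) The states in the definition of $L^{\rm com}_f(\rho\,|\,\varepsilon)$ are exactly the states
$$
\sigma=(1-\varepsilon)\tau+\varepsilon\omega,
$$
where $\tau$ and $\omega$ are states commuting with $\rho$ and $(1-\varepsilon)\tau\leq\rho$. Indeed, every such $\sigma$ is admissible. Conversely, for an admissible $\sigma$ we can take $\tau$ proportional to the minimum of the commuting operators $\rho$ and $\sigma$, whose trace is at least $1-\varepsilon$.

We have $(1-\varepsilon)D(\tau\|\rho)\leq-(1-\varepsilon)\ln(1-\varepsilon)\leq\varepsilon$. So part A and concavity of $R_f$ give
$$
-b\varepsilon-R_f(\varepsilon)\leq(1-\varepsilon)\bigl(f(\tau)-E(\tau)\bigr)\leq a\varepsilon+R_f(\varepsilon).
$$
The diagonals of the operators $(1-\varepsilon)\tau$ run over all the sequences $\{u_k\}$ in the definition of $M(\varepsilon)$. It remains to apply (\ref{LAA}) to the above decomposition of $\sigma$ and to take the infimum over $\tau$ and $\omega$. $\Box$

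\section{Characteristics of discrete random variables}

Let $\P$ be the set of probability distributions on a countable set, with the total variation distance $\mathrm{TV}$. This covers joint distributions of finitely many discrete random variables. LAA functions on $\P$ are defined by (\ref{LAA}) as before. Here commutativity is automatic, so the proof of Proposition 1 describes the full local infimum
$$
L_f(\bar p\,|\,\varepsilon)=\inf\{f(\bar q)\,|\,\bar q\in\P,\ \mathrm{TV}(\bar p,\bar q)\leq\varepsilon\}.
$$
Part A below is a local counterpart of Kalton's theorem \cite{K92}.\smallskip

\textbf{Proposition 2.} \emph{Let $f:\P\to[0,+\infty]$ be a lower semicontinuous LAA function and let $f(\bar p)<+\infty$. Then there are real numbers $E_i$, indexed by the support of $\bar p$, with the following properties.}\smallskip

\noindent A) \emph{If the Kullback--Leibler divergence $D=D_{KL}(\bar q\,\|\bar p)$ is finite then $\sum_iq_iE_i$ is well defined in $(-\infty,+\infty]$, and}
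$$
\sum_iq_iE_i-bD-R_f(D)\leq f(\bar q)\leq\sum_iq_iE_i+aD+R_f(D).
$$

\noindent B) \emph{Let $Q$ be the quantile function of the random variable $i\mapsto E_i$ under $\bar p$. Then for any $\varepsilon\in(0,1)$}
$$
-a_f(\varepsilon)-b\varepsilon-R_f(\varepsilon)\leq L_f(\bar p\,|\,\varepsilon)-\int_0^{1-\varepsilon}\!Q(t)\,dt-\varepsilon\inf_{\P}f\leq b_f(\varepsilon)+a\varepsilon+R_f(\varepsilon).
$$

\emph{Proof.} Identify $\P$ with the states diagonal in a basis $\{|i\rangle\}$, and let $\Pi$ be the dephasing channel in this basis. Then $f\circ\Pi$ is a lower semicontinuous LAA function on $\S(\H)$ with the same $a_f$ and $b_f$. Apply Theorem 1 to it at $\bar p$ and put $E_i=\ell(|i\rangle\langle i|)$. The proof of Proposition 1, with all the states taken diagonal, gives both claims. The first infimum in $M(\varepsilon)$ equals $\int_0^{1-\varepsilon}Q(t)\,dt$. $\Box$

\begin{thebibliography}{99}

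\bibitem{AW} R.~Ahlswede, A.~Winter, ``Strong converse for identification via quantum channels'', IEEE Trans. Inf. Theory \textbf{48}, 569--579 (2002).

\bibitem{AF} R.~Alicki, M.~Fannes, ``Continuity of quantum conditional information'', J. Phys. A \textbf{37}, L55--L57 (2004).

\bibitem{AO} N.~Alon, A.~Orlitsky, ``A lower bound on the expected length of one-to-one codes'', IEEE Trans. Inf. Theory \textbf{40}, 1670--1672 (1994).

\bibitem{BCGP} A.~Bluhm, \'A.~Capel, P.~Gondolf, A.~P\'erez-Hern\'andez, ``Continuity of quantum entropic quantities via almost convexity'', arXiv:2208.00922.

\bibitem{HHHO} K.~Horodecki, M.~Horodecki, P.~Horodecki, J.~Oppenheim, ``Locking entanglement with a single qubit'', Phys. Rev. Lett. \textbf{94}, 200501 (2005).

\bibitem{HU} D.H.~Hyers, S.M.~Ulam, ``Approximately convex functions'', Proc. Amer. Math. Soc. \textbf{3}, 821--828 (1952).

\bibitem{K78} N.J.~Kalton, ``The three space problem for locally bounded $F$-spaces'', Compositio Math. \textbf{37}, 243--276 (1978).

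\bibitem{K92} N.J.~Kalton, ``Differentials of complex interpolation processes for K\"othe function spaces'', Trans. Amer. Math. Soc. \textbf{333}, 479--529 (1992).

\bibitem{NS} M.~Nussbaum, A.~Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing'', Ann. Statist. \textbf{37}, 1040--1057 (2009).

\bibitem{OP} M.~Ohya, D.~Petz, \emph{Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{Ribe} M.~Ribe, ``Examples for the nonlocally convex three space problem'', Proc. Amer. Math. Soc. \textbf{73}, 351--355 (1979).

\bibitem{Sh2} M.E.~Shirokov, ``Close-to-optimal continuity bound for the von Neumann entropy and other quasi-classical applications of the Alicki-Fannes-Winter technique'', arXiv:2207.08791.

\bibitem{Sh1} M.E.~Shirokov, ``Local lower bounds on characteristics of quantum and classical systems'', arXiv:2210.11462.

\bibitem{Sh3} M.E.~Shirokov, ``The Alicki-Fannes-Winter technique in the quasi-classical settings: advanced version and its applications'', arXiv:2505.00882.

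\bibitem{V} P.~Vrana, ``Asymptotic continuity of additive entanglement measures'', arXiv:2107.08537.

\bibitem{W} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints'', Commun. Math. Phys. \textbf{347}, 291--313 (2016).

\end{thebibliography}

\end{document}
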